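# Tight Rates and Stepsize Acceleration for Multi-Step Primal-Dual Algorithms with Outdated Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in a network that minimize a sum of smooth, strongly convex local functions using the FlexPD algorithms of Mansoori and Wei. These algorithms take several primal steps per dual step and may reuse old gradients or old values from neighbors. Let $\kappa$ and $\chi$ be the condition numbers of the functions and of the network. With $P$ gradient evaluations and $Q$ communication rounds per dual step, we show that explicit constant stepsizes reach accuracy $\varepsilon$ in $O\big((1+\kappa/P+\sqrt{\kappa\chi/Q})\log(1/\varepsilon)\big)$ iterations. A lower bound valid on every connected graph shows that the dependence on $\kappa,\chi,P,Q$ is tight. We then go below this bound by varying the primal stepsize within each iteration. Without momentum, the resulting algorithms use the optimal $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ communication rounds and only $O(\min\{\kappa,\kappa^{0.9}\chi^{0.1}\}\log(1/\varepsilon))$ gradient evaluations per agent.

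## I. Introduction

Consider $n\ge2$ agents at the vertices of a connected undirected graph, who wish to solve
$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x).\tag{1}$$
Only agent $i$ can evaluate $\nabla f_i$, and messages travel only along edges. An algorithm therefore has two costs, gradient evaluations and communication rounds, whose relative price depends on the application.

Mansoori and Wei [1] introduced the FlexPD framework to adjust the balance between these costs. Each iteration takes $T$ gradient steps on an augmented Lagrangian, followed by one dual step. FlexPD-F refreshes all information at every step, FlexPD-G communicates once per iteration, and FlexPD-C evaluates one gradient per iteration. The main result of [1] is linear convergence of the three algorithms under small stepsizes. Its guarantees show no gain in order from increasing $T$, and the best choice of $T$ is left open [1, Remark 3].

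### A. Related Work

We omit the factor $\log(1/\varepsilon)$ in this discussion. With one primal step per iteration, FlexPD reduces to primal-dual gradient methods such as EXTRA [2], [3], for which Li and Lin [4] proved the complexity $O(\kappa+\chi)$. Augmented Lagrangian methods with several inner steps were analyzed in [5], provided that the number of steps exceeds a threshold. Over networks with condition number $\chi$, black-box gossip methods need $\Omega(\sqrt{\kappa\chi})$ rounds [6]. Methods with Nesterov momentum attain this bound with $O(\sqrt\kappa)$ gradient evaluations [7], [8].

A second line of work asks what plain local gradient steps can achieve. For a fixed number of such steps, [9] and [10] use stepsizes that shrink as this number grows; see [11] for a recent study of this issue. The closest results to ours are ProxSkip [12] and its extension [13]. They communicate at random times and, when $\chi\le\kappa$, use $O(\sqrt{\kappa\chi})$ rounds in expectation and $O(\kappa)$ gradients. Sadiev, Kovalev and Richtárik [14] obtain accelerated communication deterministically by solving proximal subproblems to sufficient accuracy. Their variants with fewer than $\kappa$ gradients use momentum in the local solver. These results do not cover FlexPD-G or FlexPD-C.

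For unconstrained gradient descent, Altschuler and Parrilo [15] showed that their *silver* stepsizes give partial acceleration without momentum; see also [16], [17]. For linear systems, Chebyshev stepsizes are classical [18]. We use both schedules.

Our proofs also borrow several known devices. The condition we place on the inner loop is a relaxed form of the evolution variational inequality for gradient flows [19]. Our Lyapunov function contains the augmented Lagrangian, as in [20], and a primal-dual cross term, as in [21]. The estimates for outdated information follow [22], [23].

### B. Contributions

The table gives the number of iterations per unit of $\log(1/\varepsilon)$, up to absolute constants. Here $\omega=\log_2(1+\sqrt2)\approx1.2716$. The entries for [1] are explained in Remark 1.

| Algorithm | Guarantee in [1] | Constant stepsizes (tight) | Scheduled stepsizes |
|---|---|---|---|
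| FlexPD-F | conditions infeasible for $T\ge2$ | $1+\kappa/T+\sqrt{\kappa\chi/T}$ | $1+\kappa/T^\omega+\sqrt{\kappa\chi/T^\omega}$ |
| FlexPD-G | conditions infeasible for $T\ge2$ | $\kappa/T+\sqrt{\kappa\chi}$ | $\kappa/T^\omega+\sqrt{\kappa\chi}$ |
| FlexPD-C | $\kappa^2\chi$ at best | $\kappa+\sqrt{\kappa\chi/T}$ | $\kappa+\sqrt{\kappa\chi}/T$ |

The constant-stepsize bounds are special cases of Theorem III.6. That theorem allows gradients and neighbors' values to be outdated simultaneously, with refresh times chosen separately by each agent. Theorem IV.2 gives matching lower bounds on every graph. It assumes $\kappa\ge4$ and, for FlexPD-F and FlexPD-C, a stepsize restriction already imposed in [1].

The last column is Theorem III.10. It yields optimal communication with $o(\kappa)$ gradient evaluations whenever $\chi=o(\kappa)$. We know of no earlier momentum-free method, deterministic or randomized, with this property. We do not reach the $O(\sqrt\kappa)$ gradient count of the momentum methods [7], [8].

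Section II describes the algorithms, Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

**Notations:** The transpose of $A$ is $A'$. For a positive semidefinite matrix $M$, we write $\rho(M)$ for its largest eigenvalue, $s(M)$ for its smallest nonzero eigenvalue, and $\|x\|_M^2=x'Mx$. Matrices act on stacked vectors through their Kronecker product with $I_p$. The all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp=\{x:\sum_ix_i=0\}$.

## II. Algorithm Development

Give each agent a copy $x_i$ of the variable and put $f(x)=\sum_if_i(x_i)$. Let $A$ be a possibly weighted incidence matrix of the graph, so that its null space is spanned by $\mathbf 1$. Problem (1) is equivalent to minimizing $f(x)$ subject to $Ax=0$. Following [1], we use
$$L_a(x,\lambda)=f(x)+\lambda'Ax+\tfrac12\|x\|_B^2 .$$

**Assumption 1.** Each $f_i$ is $m$-strongly convex and has an $L$-Lipschitz gradient, where $0<m\le L$.

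**Assumption 2.** The matrix $B$ is symmetric positive semidefinite, $B\mathbf 1=0$, and $B_{ij}=0$ for distinct nonadjacent agents $i,j$.

Both assumptions hold throughout. We set
$$W=A'A,\qquad N=mI+B,\qquad \kappa=L/m,\qquad \chi=\rho(W)/s(W).$$

To treat all variants together, let $y_i$ be the point at which agent $i$ last evaluated its gradient, and let $w_i$ be the value it last broadcast.

> **Algorithm 1: FlexPD with general refresh times**
>
> Choose $x^0$, $\lambda^0=0$, and positive stepsizes $\alpha_0,\dots,\alpha_{T-1},\beta$. For $k=0,1,\dots$:
>
> 1. Set $u^0=y^0=w^0=x^k$.
> 2. For $t=0,\dots,T-1$, compute
> $$u^{t+1}=u^t-\alpha_t\big(\nabla f(y^t)+A'\lambda^k+Bw^t\big).\tag{2}$$
> For $t\ge1$, agent $i$ either refreshes $y_i^t=u_i^t$ or keeps $y_i^t=y_i^{t-1}$, and likewise for $w_i^t$.
> 3. Set $x^{k+1}=u^T$ and $\lambda^{k+1}=\lambda^k+\beta Ax^{k+1}$.

Agent $i$ needs only $(A'\lambda^k)_i$, which changes by $\beta(Wx^{k+1})_i$. Thus one broadcast of $x^{k+1}$ serves both the dual step and the first step of the next iteration.

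**Assumption 3.** There are integers $1\le\tau_g,\tau_c\le T$ such that, at every step $t$, each $y_i$ was last refreshed after step $t-\tau_g$ and each $w_i$ after step $t-\tau_c$.

The refresh times may depend on $i$ and $k$. We write $P=T/\tau_g$ and $Q=T/\tau_c$.

We call the refresh pattern *periodic* if one of $\tau_g,\tau_c$ equals $1$, the other divides $T$, and all agents refresh $y$ exactly at multiples of $\tau_g$ and $w$ exactly at multiples of $\tau_c$. An iteration then costs $P$ gradient evaluations per agent and $Q$ rounds. FlexPD-F, FlexPD-G and FlexPD-C are the periodic patterns with $(P,Q)=(T,T)$, $(T,1)$ and $(1,T)$, respectively.

Let $x^*$ be the stacked solution of (1). Since $\nabla f(x^*)\in\mathbf 1^\perp$, there is a unique $\lambda^*$ in the range of $A$ with $\nabla f(x^*)+A'\lambda^*=0$. The progress of the dual variable will be governed by
$$\sigma=\min_{0\ne\varphi\in\mathbf 1^\perp}\frac{\beta\|A\varphi\|^2}{\|\varphi\|_{LI+B}^2}.$$
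For $B=bW$, diagonalization gives
$$\frac1\sigma=\frac b\beta+\frac{L\chi}{\beta\rho(W)}.\tag{3}$$

**Remark 1 (The guarantees of [1]).** We refer to the December 2019 version. Its Theorems III.7 and III.13 bound $\alpha$ in terms of contraction constants $\delta_F,\delta_G$ that themselves depend on $\alpha$. Since $(1+\delta)^{1/(2T-2)}-1\le\delta/(2T-2)$, they require
$$\frac{\alpha L}{1-\alpha\rho(B)}<\frac{\delta_F}{2(T-1)}\qquad\text{and}\qquad \alpha L<\frac{\delta_G}{2(T-1)},$$
respectively. The constants constructed in the proofs satisfy $\delta_F<2\alpha m/(1-\alpha\rho(B))$ and $\delta_G<2\alpha m$. With these constants, either requirement forces $(T-1)L<m$, which is impossible for $T\ge2$.

Theorem III.18 of [1], on FlexPD-C, is not affected. Its stepsizes satisfy $\alpha T\le\eta/L^2$ and $\beta\le(2m-\eta)/\rho(W)$ for some $\eta\in(0,2m)$. Its proof gives a constant $\delta_C\le\alpha T\beta s(W)\le1/(\kappa^2\chi)$.

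## III. Convergence Analysis

We reduce all upper bounds to one property of the inner loop. Define
$$\mathcal L_k(x)=L_a(x,\lambda^k)-f(x^*),\qquad D(x)=L_a(x,\lambda^*)-f(x^*).$$
Since $D$ and its gradient vanish at $x^*$,
$$\tfrac12\|x-x^*\|_N^2\le D(x)\le\tfrac12\|x-x^*\|_{LI+B}^2.\tag{4}$$

Let $M\succ0$ be symmetric and commute with $\Pi$, and let $\nu\in\{0,1\}$. We say that the inner loop has **property $(M,\nu)$** if, for all $k$ and all $z$,
$$\begin{aligned}\mathcal L_k(x^{k+1})-\mathcal L_k(z)+\frac\nu4\|x^{k+1}-z\|_N^2\le{}&\frac12\|x^k-z\|_M^2-\frac12\|x^{k+1}-z\|_M^2\\&+\frac16\big(\mathcal L_k(x^k)-\mathcal L_k(x^{k+1})\big).\end{aligned}\tag{5}$$
This does not require $x^{k+1}$ to be near the minimizer of $\mathcal L_k$. The last term will absorb the errors caused by outdated information and by long steps.

Subsection A derives a linear rate from (5). Subsections B and C verify (5) for constant and scheduled stepsizes.

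### A. Convergence Analysis of the Outer Iteration

In this subsection we assume property $(M,\nu)$ and fix $\mu$ such that
$$2\beta W\preceq(1+\nu)N,\qquad 0<\mu\le\sigma,\qquad \mu M\preceq N.\tag{6}$$
Then $\beta W\preceq N\preceq LI+B$, so $\mu\le\sigma\le1$.

Put $\xi^k=x^k-x^*$ and $D_k=D(x^k)$. As $\lambda^k-\lambda^*$ lies in the range of $A$, it equals $\beta A\varphi^k$ for a unique $\varphi^k\in\mathbf 1^\perp$. We have
$$\varphi^{k+1}=\varphi^k+\Pi\xi^{k+1},\qquad \mathcal L_k(x)=D(x)+\beta\langle A\varphi^k,Ax\rangle.\tag{7}$$
Let $\theta=\mu/48$ and $\Lambda_k=\|\lambda^k-\lambda^*\|^2/\beta=\beta\|A\varphi^k\|^2$. By (4) and (6),
$$\beta\|A\xi^k\|^2\le\|\xi^k\|_N^2\le2D_k,\qquad \theta\|\varphi^k\|_{LI+B}^2\le\frac{\Lambda_k}{48}.\tag{8}$$
Our error measure and Lyapunov function are
$$E_k=\|\xi^k\|_M^2+\Lambda_k+\tfrac13D_k,$$
$$V_k=\tfrac12\|\xi^k\|_M^2+\theta\langle\xi^k,M\varphi^k\rangle+\tfrac12\Lambda_k+\tfrac16\mathcal L_k(x^k).$$
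Accuracy $\varepsilon$ means $E_k\le\varepsilon E_0$.

**Lemma III.1.** For every $k$, $\ \frac14E_k\le V_k\le\frac34E_k$.

*Proof.* Young's inequality, the bound $\theta M\preceq N/48$ and (8) give
$$\theta|\langle\xi^k,M\varphi^k\rangle|\le\tfrac14\|\xi^k\|_M^2+\theta^2\|\varphi^k\|_M^2\le\tfrac14\|\xi^k\|_M^2+\tfrac1{12}\Lambda_k .$$
By (7) and (8),
$$|\mathcal L_k(x^k)-D_k|\le\Lambda_k+\tfrac\beta4\|A\xi^k\|^2\le\Lambda_k+\tfrac12D_k .$$
Together these show that $|V_k-\frac12E_k|\le\frac14E_k$. ∎

**Lemma III.2.** For every $k$, $\ V_k-V_{k+1}\ge\frac1{24}D_{k+1}+\frac\mu{64}\Lambda_k$.

*Proof.* We apply (5) at $z=x^*-\theta\varphi^k$. By (7),
$$\begin{aligned}\mathcal L_k(x^{k+1})&=D_{k+1}+\tfrac12(\Lambda_{k+1}-\Lambda_k)-\tfrac\beta2\|A\xi^{k+1}\|^2,\\ \mathcal L_k(x^{k+1})&=\mathcal L_{k+1}(x^{k+1})-\beta\|A\xi^{k+1}\|^2,\\ \langle\xi^{k+1},M\varphi^k\rangle&=\langle\xi^{k+1},M\varphi^{k+1}\rangle-\|\Pi\xi^{k+1}\|_M^2 .\end{aligned}$$
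Use the first identity on the left of (5) and the other two on the right. Since $M$ commutes with $\Pi$, we have $\|\Pi\xi\|_M\le\|\xi\|_M$, and hence
$$\begin{aligned}V_k-V_{k+1}\ge{}&D_{k+1}-\mathcal L_k(z)+\frac\nu4\|\xi^{k+1}+\theta\varphi^k\|_N^2\\&-\frac{2\beta}3\|A\xi^{k+1}\|^2-\theta\|\xi^{k+1}\|_M^2 .\end{aligned}\tag{9}$$
By (4) and (7),
$$-\mathcal L_k(z)\ge\theta\Lambda_k-\tfrac12\theta^2\|\varphi^k\|_{LI+B}^2 .$$
The inequality $\|a+b\|^2\ge\frac56\|a\|^2-5\|b\|^2$ gives
$$\frac\nu4\|\xi^{k+1}+\theta\varphi^k\|_N^2\ge\frac{5\nu}{24}\|\xi^{k+1}\|_N^2-\frac54\theta^2\|\varphi^k\|_{LI+B}^2 .$$
Substituting both bounds in (9), and using (6) and (8), we obtain
$$V_k-V_{k+1}\ge D_{k+1}-\Big(\frac{1+\nu}3-\frac{5\nu}{24}+\frac1{48}\Big)\|\xi^{k+1}\|_N^2+\Big(1-\frac7{192}\Big)\theta\Lambda_k .$$
The first bracket is at most $23/48$, and the second is at least $3/4$. The claim follows from $\|\xi^{k+1}\|_N^2\le2D_{k+1}$. ∎

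**Theorem III.3.** If the inner loop has property $(M,\nu)$ and (6) holds, then
$$V_{k+1}\le\frac{V_k}{1+\mu/120}\qquad\text{and}\qquad E_k\le3\Big(1+\frac\mu{120}\Big)^{-k}E_0 .\tag{10}$$
In particular, $O(\mu^{-1}\log(1/\varepsilon))$ iterations give accuracy $\varepsilon\le1/2$.

*Proof.* By (6)–(8), $\|\xi^{k+1}\|_M^2\le2D_{k+1}/\mu$ and $\Lambda_{k+1}\le2\Lambda_k+4D_{k+1}$. Since $\mu\le1$, Lemma III.1 gives
$$V_{k+1}\le\frac{19}{4\mu}D_{k+1}+\frac32\Lambda_k .$$
Thus $\frac{\mu}{120}V_{k+1}\le V_k-V_{k+1}$ by Lemma III.2. The bound on $E_k$ follows from Lemma III.1. ∎

### B. Convergence Analysis with Constant Stepsizes

Let $\alpha_t=\alpha$, and put $\gamma=\alpha T$ and $\eta=\alpha(L\tau_g+\rho(B)\tau_c)$. Fix $k$ and define
$$\Delta_t=u^{t+1}-u^t,\qquad S=\frac1\alpha\sum_{t=0}^{T-1}\|\Delta_t\|^2,\qquad J=\frac1\gamma\sum_{t=0}^{T-1}\Big(t+\frac12\Big)\|\Delta_t\|^2 .$$
Lemma III.4 bounds the effect of outdated information on the last inner iterate. Lemma III.5 converts this bound into (5).

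**Lemma III.4.** Under Assumption 3, $\mathcal L_k(u^0)-\mathcal L_k(u^T)\ge(1-\eta)S$. Moreover, for all $z$,
$$\mathcal L_k(u^T)-\mathcal L_k(z)\le\frac{\|u^0-z\|^2-\|u^T-z\|^2}{2\gamma}-J+\frac32\eta S.\tag{11}$$

*Proof.* Set $\Delta_t=0$ for $t<0$, and let
$$a_t=\sum_{j=0}^{\tau_g-1}\|\Delta_{t-j}\|,\qquad b_t=\sum_{j=0}^{\tau_c-1}\|\Delta_{t-j}\| .$$
The vector $u^t-y^t$ is a sum of coordinate projections of $\Delta_{t-1},\dots,\Delta_{t-\tau_g+1}$. Therefore $\|u^t-y^t\|+\|\Delta_t\|\le a_t$, and similarly $\|u^t-w^t\|+\|\Delta_t\|\le b_t$. By Cauchy–Schwarz, $\sum_ta_t^2\le\tau_g^2\alpha S$ and $\sum_tb_t^2\le\tau_c^2\alpha S$. It follows that
$$\sum_t\big(La_t+\rho(B)b_t\big)\|\Delta_t\|\le\eta S,\qquad \sum_t\big(La_t^2+\rho(B)b_t^2\big)\le T\eta S.\tag{12}$$

By (2),
$$\nabla\mathcal L_k(u^t)=-\Delta_t/\alpha+\nabla f(u^t)-\nabla f(y^t)+B(u^t-w^t).$$
Smoothness of $\mathcal L_k$ then gives
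$$\mathcal L_k(u^{t+1})\le\mathcal L_k(u^t)-\frac{\|\Delta_t\|^2}\alpha+\big(La_t+\rho(B)b_t\big)\|\Delta_t\| .$$
Summing from $j$ to $T-1$ and using (12), we get, for $0\le j\le T$,
$$\mathcal L_k(u^T)\le\mathcal L_k(u^j)-\frac1\alpha\sum_{t=j}^{T-1}\|\Delta_t\|^2+\eta S.\tag{13}$$
The case $j=0$ is the first claim.

Convexity and smoothness of $f$, both applied at $y^t$, give
$$f(u^{t+1})-f(z)\le\langle\nabla f(y^t),u^{t+1}-z\rangle+\tfrac L2a_t^2 .$$
The corresponding inequality holds for $\frac12\|\cdot\|_B^2$ at $w^t$. Adding the two and using (2) yields
$$\mathcal L_k(u^{t+1})-\mathcal L_k(z)\le\frac{\|u^t-z\|^2-\|u^{t+1}-z\|^2-\|\Delta_t\|^2}{2\alpha}+\frac{La_t^2+\rho(B)b_t^2}2 .$$
Add (13) with $j=t+1$, average over $t=0,\dots,T-1$, and apply (12). This gives (11). ∎

**Lemma III.5.** Under Assumption 3, if $\eta\le1/25$, the inner loop has property $(I/\gamma,1)$.

*Proof.* Apply (11) at $\bar z=(z+u^T)/2$. Strong convexity gives
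$$\mathcal L_k(\bar z)\le\tfrac12\mathcal L_k(z)+\tfrac12\mathcal L_k(u^T)-\tfrac18\|u^T-z\|_N^2 .$$
The right side of (11) is affine in $z$. Hence, after multiplying by $2$,
$$\mathcal L_k(u^T)-\mathcal L_k(z)+\tfrac14\|u^T-z\|_N^2\le\frac{\|u^0-z\|^2-\|u^T-z\|^2}{2\gamma}+\mathcal R,$$
where $\mathcal R=\|u^T-u^0\|^2/(2\gamma)-2J+3\eta S$.

Let $c_t=t+\frac12+\frac T{50}$. By convexity of the reciprocal,
$$\sum_{t=0}^{T-1}\frac1{c_t}\le\int_0^T\frac{dv}{v+T/50}=\ln51<4 .$$
Cauchy–Schwarz now gives
$$\|u^T-u^0\|^2\le4\sum_tc_t\|\Delta_t\|^2=4\gamma(J+S/50).$$
Thus $\mathcal R\le(\frac1{25}+3\eta)S\le\frac4{25}S$. By Lemma III.4, this is at most $\frac16\big(\mathcal L_k(u^0)-\mathcal L_k(u^T)\big)$. ∎

**Theorem III.6.** Consider Algorithm 1 with any $T\ge1$, any refresh times satisfying Assumption 3, and constant stepsizes such that
$$\alpha\big(L\tau_g+\rho(B)\tau_c\big)\le\frac1{25},\qquad \beta A'A\preceq mI+B.\tag{14}$$
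Then (10) holds with $M=I/(\alpha T)$ and
$$\mu=\min\{\alpha Tm,\ \sigma\}.$$
In particular, the choice
$$\alpha T=\min\Big\{\frac P{50L},\sqrt{\frac Q{50mL\chi}}\Big\},\qquad \beta=\frac Q{50\alpha T\rho(W)},\qquad B=\beta W$$
satisfies (14) and gives
$$\frac1\mu\le1+\frac{50\kappa}P+\sqrt{\frac{50\kappa\chi}Q}.$$

*Proof.* The first statement follows from Lemma III.5 and Theorem III.3. For the stated choice, $\eta=\gamma(L/P+\rho(B)/Q)\le1/25$ and
$$\frac1{\gamma m}=\max\Big\{\frac{50\kappa}P,\sqrt{\frac{50\kappa\chi}Q}\Big\}.$$
By (3), $1/\sigma=1+50\gamma L\chi/Q\le1+\sqrt{50\kappa\chi/Q}$. ∎

**Remark 2.** For FlexPD-G, the first condition in (14) reads $\alpha L+\alpha T\rho(B)\le1/25$. The primal stepsize can thus remain of order $1/L$ for every $T$, provided that $B$ and $\beta$ are scaled down. The assumption $\rho(B)<m$ of [1] is not needed, and neither is twice differentiability.

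### C. Convergence Analysis with Scheduled Stepsizes

We now let $\alpha_t$ depend on $t$, using the same schedule in every outer iteration. Lemma III.7 gives a sufficient condition for (5). Lemmas III.8 and III.9 supply this condition for the two schedules.

**Lemma III.7.** Let $M\succ0$ commute with $\Pi$. The inner loop has property $(M,0)$ if, for all $k$ and $z$,
$$\mathcal L_k(x^{k+1})-\mathcal L_k(z)\le\tfrac12\|x^k-z\|_M^2-\tfrac12\|x^{k+1}-z\|_M^2+\tfrac1{14}\|x^{k+1}-x^k\|_M^2.\tag{15}$$

*Proof.* Taking $z=x^k$ gives $\mathcal L_k(x^k)-\mathcal L_k(x^{k+1})\ge\frac37\|x^{k+1}-x^k\|_M^2$. So the last term of (15) is at most the last term of (5). ∎

The silver schedules [15] are defined recursively. The list $h^{(0)}$ is empty, and
$$h^{(j+1)}=\big(h^{(j)},\ 1+(1+\sqrt2)^{j-1},\ h^{(j)}\big).$$
The list $h^{(j)}$ has $T=2^j-1$ entries $h_t$, with sum
$$H=(1+\sqrt2)^j-1=(T+1)^\omega-1\ge T^\omega .$$
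The next lemma is a form of the inequalities in [15]–[17] with an arbitrary comparison point $z$. We include a proof by their recursive gluing argument.

**Lemma III.8.** Let $\psi$ be convex with an $L_0$-Lipschitz gradient. Let $x^+$ be obtained from $x$ by gradient descent on $\psi$ with stepsizes $h^{(j)}/L_0$, where $j\ge1$. Then, for all $z$,
$$\psi(x^+)-\psi(z)\le\frac{L_0}{2H}\Big(\|x-z\|^2-\|x^+-z\|^2+\frac{\|x^+-x\|^2}H\Big).$$

*Proof.* Rescale so that $L_0=1$. Write $\psi_u=\psi(u)$, $g_u=\nabla\psi(u)$, and
$$\Xi_z(u,v)=\tfrac12\|u-z\|^2-\tfrac12\|v-z\|^2+\langle u-v,g_z\rangle .$$
This quantity is additive along a path. We use the standard inequality [24, Theorem 2.1.5]
$$\psi_v-\psi_u\le\langle g_v,v-u\rangle-\tfrac12\|g_u-g_v\|^2 .\tag{16}$$
We prove by induction on $j\ge0$ that, for all $x$ and $z$,
$$H(\psi_{x^+}-\psi_z)\le\Xi_z(x,x^+)-\tfrac H2\|g_z\|^2-\tfrac{H(H+1)}2\|g_{x^+}\|^2 .\tag{17}$$
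The lemma then follows from $\langle x-x^+,g_z\rangle-\frac H2\|g_z\|^2\le\|x-x^+\|^2/(2H)$.

For $j=0$, both sides vanish. Assume (17) for $h^{(j)}$. Put $K=H+1$, so that the middle step of $h^{(j+1)}$ is $a=1+(\sqrt2-1)K$, and its total is $\hat H=2H+a$. Let the first copy of $h^{(j)}$ lead from $x$ to $u$, let $\hat u=u-ag_u$, and let the second copy lead from $\hat u$ to $v$. Put $e=u-v$.

Applying (17) to the second copy with $z=u$ and with $z=v$ gives
$$\begin{aligned}H(\psi_v-\psi_u)&\le\tfrac{a^2-H}2\|g_u\|^2-\tfrac12\|e\|^2+\langle e-ag_u,g_u\rangle-\tfrac{H(H+1)}2\|g_v\|^2,\\ 0&\le\tfrac12\|e-ag_u\|^2+\langle e-ag_u,g_v\rangle-\tfrac{H(H+2)}2\|g_v\|^2 .\end{aligned}$$
Since $a>1$, (16) also gives
$$\begin{aligned}\psi_v-\psi_u&\le-\langle g_v,e\rangle-\tfrac12\|g_u-g_v\|^2,\\ (a-1)(\psi_u-\psi_v)&\le(a-1)\langle g_u,e\rangle-\tfrac{a-1}2\|g_u-g_v\|^2 .\end{aligned}$$
In the sum of these four inequalities, all terms containing $e$ or $\langle g_u,g_v\rangle$ cancel. What remains is
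$$(H+2-a)(\psi_v-\psi_u)\le\Big(a(a-1)-\tfrac{H+a}2\Big)\|g_u\|^2-\Big(H(H+1)+\tfrac{H+a}2\Big)\|g_v\|^2 .$$
Here $H+a=\sqrt2K$ and $H+2-a=(2-\sqrt2)K$. Dividing by the latter,
$$\begin{aligned}\psi_v-\psi_u&\le\tfrac{(2-\sqrt2)K-1}2\|g_u\|^2-\tfrac{(2+\sqrt2)K-1}2\|g_v\|^2\\&=\tfrac{H+1-a}2\|g_u\|^2-\tfrac{\hat H+H+1}2\|g_v\|^2 .\end{aligned}\tag{18}$$

Now let $z$ be arbitrary. For the middle step, (16) gives
$$a(\psi_u-\psi_z)\le\Xi_z(u,\hat u)-\tfrac a2\|g_z\|^2+\tfrac{a(a-1)}2\|g_u\|^2 .$$
Add to this (17) for each of the two copies, and $H+a$ times (18). We have
$$(H+a)(H+1-a)=H(H+1)-a(a-1),$$
$$(H+a)(\hat H+H+1)=\hat H(\hat H+1)-H(H+1).$$
So the terms in $\|g_u\|^2$ cancel, and the sum is (17) for $h^{(j+1)}$. ∎

The inner loop of FlexPD-C is affine, which permits Chebyshev stepsizes. For $B\neq0$, define
$$\frac1{\alpha_t}=\frac{\rho(B)}2\Big(\cosh\frac3T-\cos\frac{(2t+1)\pi}{2T}\Big),\qquad \ell=\rho(B)\sinh^2\frac3{2T}.\tag{19}$$

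**Lemma III.9.** Consider FlexPD-C with stepsizes (19) and $\ell\ge35L$. Then (15) holds for a matrix $M\succ0$ that commutes with $\Pi$ and satisfies $M\preceq\frac{10}9(\ell I+B)$.

*Proof.* Step $t$ multiplies the direction in (2) by $I-\alpha_tB$. Hence $x^{k+1}=x^k-q(B)\nabla\mathcal L_k(x^k)$, where $q$ is the polynomial defined by
$$1-bq(b)=\prod_t(1-\alpha_tb)=\frac{C_T\big(\cosh(3/T)-2b/\rho(B)\big)}{\cosh3}.$$
Here $C_T$ is the Chebyshev polynomial of degree $T$. The last two expressions agree because they have the same roots and both equal $1$ at $b=0$.

For $\ell\le b\le\rho(B)$, the argument of $C_T$ lies in $[-1,1]$. Since $\cosh3>10$, we get $0.9\le bq(b)\le1.1$.

For $0\le b\le\ell$, the argument is at least $1$, so $1-bq(b)$ is positive and convex. Thus $q$ is nonincreasing on this interval, with
$$\ell q(\ell)\ge0.9,\qquad \ell q(0)=T\tanh(3)\tanh\frac3{2T}\le\frac32 .$$

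Consequently, for all $b\in[0,\rho(B)]$,
$$q(b)\ge\frac{0.9}{\ell+b},\qquad (L+b)q(b)\le\frac{3L}{2\ell}+1.1\le\frac87 .$$
Take $M=q(B)^{-1}$. It commutes with $\Pi$ because $B$ does, it has the stated upper bound, and $LI+B\preceq\frac87M$. Convexity and smoothness give
$$\mathcal L_k(x^{k+1})-\mathcal L_k(z)\le\langle M(x^k-x^{k+1}),x^{k+1}-z\rangle+\tfrac47\|x^{k+1}-x^k\|_M^2 .$$
Expanding the inner product gives (15). ∎

**Theorem III.10.** Let $B=2\beta W$, with $\beta$ determined by the value of $\rho(B)$ specified below. In (a) and (b), let $T=2^j-1\ge7$ and $\alpha_t=\gamma h_t/H$. Then (10) holds in each of the following cases.

(a) For FlexPD-F, take $\rho(B)=\sqrt{HmL\chi}$ and $\gamma=H/(L+\rho(B))$. Then
$$1/\mu\le2+\kappa/T^\omega+2\sqrt{\kappa\chi/T^\omega}.$$

(b) For FlexPD-G, take $\gamma=\min\{H/L,(mL\chi)^{-1/2}\}$ and $\rho(B)=1/(16\gamma)$. Then
$$1/\mu\le2+\kappa/T^\omega+32\sqrt{\kappa\chi}.$$

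(c) For FlexPD-C and any $T\ge1$, use (19), with $\rho(B)$ chosen so that $\ell=\max\{35L,\sqrt{mL\chi}/T\}$. Then
$$1/\mu\le39\kappa+10\sqrt{\kappa\chi}/T.$$

*Proof.* We use Lemma III.7 and Theorem III.3 with $\nu=0$. The first condition in (6) holds because $2\beta W=B$. By (3),
$$1/\sigma=2+2L\chi/\rho(B).$$

(a) The inner loop is gradient descent on $\mathcal L_k$. Since $H>13$, Lemma III.8 with $L_0=L+\rho(B)$ gives (15) for $M=I/\gamma$. We may therefore take $\mu=\min\{\gamma m,\sigma\}$. The claim follows from
$$\frac1{\gamma m}=\frac\kappa H+\sqrt{\frac{\kappa\chi}H},\qquad \frac1\sigma=2+2\sqrt{\frac{\kappa\chi}H}.$$

(b) The inner loop is gradient descent on $\psi(u)=\mathcal L_k(u)-\frac12\|u-x^k\|_B^2$. This function differs from $f$ by an affine function, so Lemma III.8 applies with $L_0=H/\gamma\ge L$. Moreover,
$$\mathcal L_k(x^{k+1})-\mathcal L_k(z)\le\psi(x^{k+1})-\psi(z)+\tfrac12\rho(B)\|x^{k+1}-x^k\|^2 .$$
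Since $1/H+\gamma\rho(B)\le\frac1{13}+\frac1{16}<\frac17$, inequality (15) holds with $M=I/\gamma$. Again take $\mu=\min\{\gamma m,\sigma\}$. Now
$$\frac1{\gamma m}=\max\Big\{\frac\kappa H,\sqrt{\kappa\chi}\Big\},\qquad \frac1\sigma=2+32\gamma L\chi\le2+32\sqrt{\kappa\chi}.$$

(c) By Lemma III.9 and $m\le\ell$, we may take $\mu=\min\{0.9m/\ell,\sigma\}$. Convexity gives $\sinh\frac3{2T}\le\frac1T\sinh\frac32$, so $\rho(B)\ge\ell T^2/5$. Therefore
$$\frac1\sigma\le2+\frac{10L\chi}{\ell T^2}\le2+\frac{10\sqrt{\kappa\chi}}T,\qquad \frac{\ell}{0.9m}=\frac{10}9\max\Big\{35\kappa,\frac{\sqrt{\kappa\chi}}T\Big\}.$$
Both quantities are within the stated bound. ∎

**Corollary III.11.** On every connected graph, one of FlexPD-G and FlexPD-C with scheduled stepsizes reaches accuracy $\varepsilon$ using
$$O\big(\sqrt{\kappa\chi}\log\tfrac1\varepsilon\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\min\{\kappa,\kappa^{0.9}\chi^{0.1}\}\log\tfrac1\varepsilon\big)\ \text{gradients per agent}.$$
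If $\chi\le\kappa$, FlexPD-F reaches it using $O(\kappa^{0.79}\chi^{0.21}\log\frac1\varepsilon)$ of each.

*Proof.* Suppose $\chi\le\kappa$. In (b), take the least $j\ge3$ with $H\ge\sqrt{\kappa/\chi}$. Then $1/\mu=O(\sqrt{\kappa\chi})$ and $T=O((\kappa/\chi)^{1/(2\omega)})$, where $1/(2\omega)<0.4$. In (a), take the least $j\ge3$ with $H\ge\kappa/\chi$. Then $1/\mu=O(\chi)$ and $T=O((\kappa/\chi)^{1/\omega})$, where $1/\omega<0.79$.

If $\chi>\kappa$, use (c) with $T=\lceil\sqrt{\chi/\kappa}\rceil$, which gives $1/\mu=O(\kappa)$. In each case, multiply the number of iterations by the cost of one iteration. ∎

**Remark 3.** The proofs do not use the sparsity of $A$ or $B$. By [6], there is a polynomial $\pi$ of degree $\lfloor\sqrt\chi\rfloor$ such that $\pi(W)$ is positive semidefinite, has the null space of $W$, and has condition number at most $4$. Using $\pi(W)$ in place of $W$ in (b) gives $O(\kappa^{0.9}\log\frac1\varepsilon)$ gradients and $O(\sqrt{\kappa\chi}\log\frac1\varepsilon)$ rounds on every graph.

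## IV. Worst-Case Examples

We now show that Theorem III.6 describes the actual worst-case behavior of the algorithms. Throughout this section the refresh pattern is periodic, $\alpha_t=\alpha$, and $\gamma=\alpha T$. Define
$$r=\sup\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k},$$
where the supremum is over all $x^0$ and all functions satisfying Assumption 1. The only restriction we place on the stepsizes is
$$Q=1\qquad\text{or}\qquad\alpha\tau_c\rho(B)\le1.\tag{20}$$
For FlexPD-G this always holds. For FlexPD-F and FlexPD-C it follows from $\alpha\rho(B)\le1$, which [1] assumes.

It suffices to work in one coordinate. Take
$$f_i(x_i)=\tfrac c2x_i^2+d_ix_i,\qquad c\in[m,L],\quad d\in\mathbf 1^\perp .$$
Then $x^*=0$. The vector $v^k=A'\lambda^k+d$ satisfies $v^{k+1}=v^k+\beta Wx^{k+1}$, and $v^0=d$ can be any element of $\mathbf 1^\perp$.

**Lemma IV.1.** Assume (20) and $\alpha\tau_gc\le1/2$. Then
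$$x^{k+1}=x^k-K\big((cI+B)x^k+v^k\big),$$
where $K\succ0$ is a polynomial in $B$ with $K^{-1}\preceq\gamma^{-1}I+2(cI+B)$. If $Q=1$, then $K^{-1}\preceq(\gamma^{-1}+c)I$.

*Proof.* Let $\Sigma_j(u)=\sum_{i=0}^{j-1}(1-u)^i$. For $u\in[0,1]$, the inequality $(1-u)^j\le1/(1+ju)$ gives
$$1/\Sigma_j(u)\le1/j+u.\tag{21}$$
The inner loop consists of $R=\min\{P,Q\}$ blocks of length $\tau=\max\{\tau_g,\tau_c\}$. Work in an eigenspace of $B$ with eigenvalue $b$. Put $a=c$ if $\tau_g=1$, and $a=b$ otherwise. In both cases the hypotheses give $\alpha a\le1$.

Within a block, each step multiplies the direction in (2) by $1-\alpha a$. A block is therefore one exact gradient step on $\mathcal L_k$ with stepsize $q_1=\alpha\Sigma_\tau(\alpha a)$. The corresponding eigenvalue of $K$ is
$$q=q_1\Sigma_R(u),\qquad u=q_1(c+b).$$
By (21), $1/q_1\le1/(\alpha\tau)+a$. This settles the case $R=1$, including $Q=1$, where $a=c$.

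Let $R\ge2$, so that $\alpha\tau_cb\le1$. We first show that $u\le3/2$. If $\tau_g>1$, then $q_1b=1-(1-\alpha b)^\tau\le1$ and $q_1c\le\alpha\tau c\le1/2$. If $\tau_g=1$, put $\zeta=1-\alpha c\ge1/2$. Then $q_1c=1-\zeta^\tau$, and convexity of $i\mapsto\zeta^i$ gives
$$q_1b\le\frac1\tau\sum_{i=0}^{\tau-1}\zeta^i\le\frac{1+\zeta^{\tau-1}}2\le\frac12+\zeta^\tau .$$

If $u\le1$, then (21) gives $1/q\le1/(Rq_1)+c+b\le1/\gamma+2(c+b)$. If $1<u\le3/2$, the alternating sum $\Sigma_R(u)$ is at least $1/2$, so $0<1/q\le2/q_1\le2(c+b)$. ∎

**Theorem IV.2.** Let $\kappa\ge4$. For every connected graph, every $B$ satisfying Assumption 2, and all $\alpha,\beta>0$ satisfying (20),
$$1-r\le\min\{\alpha Tm,\ 48\sigma\}\qquad\text{and}\qquad1-r\le\min\Big\{1,\ \frac{2P}\kappa,\ 28\sqrt{\frac Q{\kappa\chi}}\Big\}.$$

*Proof.* We may assume $\delta=1-r>0$. Clearly $\delta\le1$.

Take $d=0$ and $x^0=\mathbf 1$. Then $x^k=(1-\alpha\tau_gc)^{Pk}\mathbf 1$. The choice $c=L$ shows that $\alpha\tau_gL<2$. The choice $c=m$ and Bernoulli's inequality then give
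$$\delta\le\gamma m\le2P/\kappa.\tag{22}$$
In particular, Lemma IV.1 applies to every $c\in[m,L/4]$.

For such $c$ and real $z$, consider the symmetric operator on $\mathbf 1^\perp$
$$\mathcal M(z)=(z-1)^2K^{-1}+(z-1)(cI+B)+z\beta W .$$
Suppose $\mathcal M(z)x=0$ for some $x\ne0$. Then $z\ne1$, and the initial values $x^0=x$ and $v^0=z\beta Wx/(z-1)$ produce $x^k=z^kx$. Hence $|z|\le r$. Since $\mathcal M(z)$ is positive definite for large $|z|$, continuity of its eigenvalues gives
$$\mathcal M(z)\succeq0\qquad\text{for all real }z\text{ with }|z|\ge r.\tag{23}$$

Apply (23) with $c=L/4$ and $z=1-\delta/6$. By Lemma IV.1 and (22),
$$\frac\delta6K^{-1}\preceq\frac m6I+\frac13(cI+B)\preceq\frac12(cI+B).$$
Therefore, on $\mathbf 1^\perp$,
$$\beta W\succeq z\beta W\succeq\frac\delta{12}(cI+B)\succeq\frac\delta{48}(LI+B).$$
This proves $\delta\le48\sigma$.

Next apply (23) with $c=m$ and $z=-1$, which gives $\beta W\preceq4K^{-1}-2(mI+B)$ on $\mathbf 1^\perp$. If $Q>1$, then $\rho(B)\le Q/\gamma$ by (20), and Lemma IV.1 yields
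$$\beta\rho(W)\le10Q/\gamma+6m .$$
If $Q=1$, the same bound follows from the last statement of the lemma. Since $\delta\le\min\{1,\gamma m\}$, we obtain $\delta\beta\rho(W)\le16Qm$. Finally, $\sigma\le\beta s(W)/L$, so
$$\delta^2\le48\delta\sigma\le\frac{48\,\delta\beta\rho(W)}{L\chi}\le\frac{768\,Q}{\kappa\chi}.$$
As $768<28^2$, the proof is complete. ∎

**Corollary IV.3.** Let $\kappa\ge4$. For every parameter choice satisfying (14),
$$\frac1{250}\min\{\alpha Tm,\sigma\}\le1-r\le48\min\{\alpha Tm,\sigma\}.$$
Moreover, the infimum of $1/(1-r)$ over all $\alpha,\beta,B$ satisfying (20) with $r<1$ is
$$\Theta\Big(1+\frac\kappa P+\sqrt{\frac{\kappa\chi}Q}\Big),$$
with absolute constants.

*Proof.* Condition (14) implies (20). Theorem III.6 gives $r\le(1+\mu/120)^{-1/2}\le1-\mu/250$. Both statements now follow from Theorems III.6 and IV.2. ∎

**Remark 4 (Choice of $T$).** Measure the two costs by $P/(1-r)$ and $Q/(1-r)$. Corollary IV.3 then answers the question of [1, Remark 3] up to constants, for constant stepsizes.

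- In FlexPD-F, $T=1$ is optimal in order for both costs.
- In FlexPD-G, increasing $T$ up to $\sqrt{\kappa/\chi}$ divides the communication cost by $T$ at no extra order of computation. Larger $T$ brings no further gain in order.
- In FlexPD-C, increasing $T$ up to $\chi/\kappa$ divides the computation cost by $\sqrt T$ and multiplies the communication cost by $\sqrt T$.

Communication of order $\sqrt{\kappa\chi}$ forces $Q=O(1)$, and hence computation of order at least $\kappa+\sqrt{\kappa\chi}$. The schedules of Corollary III.11 improve on this by an unbounded factor when $\chi/\kappa$ tends to zero or to infinity.

## V. Concluding Remarks

We have determined, up to absolute constants, the worst-case rate of FlexPD with constant stepsizes on every connected graph. The upper bound also holds when agents refresh their gradients and messages at unrelated times within an iteration. Varying the primal stepsize improves on this rate for all three algorithms, and gives optimal communication with fewer gradient evaluations than constant stepsizes allow.

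The numerical constants have not been optimized, and our bounds for scheduled stepsizes are upper bounds only. It remains open whether a momentum-free schedule can combine optimal communication with the $O(\kappa^{1/\omega})$ gradient complexity of centralized silver gradient descent.
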